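# A sharp critical period for improving a weakly seeded multi-species chemostat with periodic controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Monod or Haldane kinetics and a sterile feed, periodic dilution of a chemostat improves neither the average water quality at a given throughput nor the throughput at a given average quality. We show that this can fail when the feed carries several species at a concentration of order $\varepsilon$, however small. We assume a cap on the instantaneous pollutant concentration, non-degenerate growth curves, a wide enough range of dilution rates, and $\varepsilon$ small. If the tangent to the resident's growth curve at the set-point lies above the other curves, the steady state is optimal for every period. If another curve crosses this tangent, there is a critical period $T^*=2\ln(1/\varepsilon)/\Delta$, where $\Delta$ is read off the growth curves. Outside a window of bounded width around $T^*$, the steady state is the unique global optimum for shorter periods and is not optimal for longer ones. We determine both optimal values up to $O(1/T+\varepsilon)$. For periods between this window and $1/\varepsilon$, every optimal concentration is close to a square wave with two jumps. A version for mutation networks is also proved.

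*Key words:* Chemostat model, periodic control, competition, immigration, optimal control, Floquet exponent.

## 1 Introduction

Whether a continuous reactor performs better under periodic operation than at steady state is an old question [1,7]. For biological water treatment, Bayen, Rapaport and Tani [4] studied it in the one-species chemostat. They proved that convex kinetics allow an improvement, and that the most common kinetics, those of Monod and Haldane, allow none. They proposed the case of several species as a further direction.

Wastewater is not sterile, so we consider the competition model with microbial inputs (see e.g. [14]):

$$
\begin{cases}
\dot s=-\sum_{i=1}^n\mu_i(s)x_i+D(s_{in}-s),\\[2pt]
\dot x_i=(\mu_i(s)-D)x_i+\varepsilon q_iD,\qquad i=1,\dots,n.
\end{cases}\tag{1}
$$

Here $s$ is the pollutant concentration and $x_i$ is the concentration of species $i$, scaled so that its yield is one. The feed contains them at concentrations $s_{in}$ and $\varepsilon q_i$, with $q_i>0$ fixed. The control is the dilution rate $D$, a measurable function with values in $[D_-,D_+]$, where $0\le D_-<D_+$.

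Write $\langle\cdot\rangle$ for the average over a period $T$. We fix a maximal allowed concentration $s_+<s_{in}$, which forbids flushing untreated water through the tank. A non-negative $T$-periodic solution of (1), with a $T$-periodic control, is called *admissible* if $\langle D\rangle>0$ and $s(t)\in I:=[0,s_+]$ for all $t$.

Each set-point $\bar s\in(0,s_+)$ corresponds to exactly one steady state (Lemma 1). Let $\bar D$ be its dilution rate. The two problems of [4], posed over admissible solutions, are the following.

**Problem 1** *Given $T>0$, find $V_T:=\inf\{\langle s\rangle\ ;\ \langle D\rangle=\bar D\}$.*

**Problem 2** *Given $T>0$, find $W_T:=\sup\{\langle D\rangle\ ;\ \langle s\rangle=\bar s\}$.*

When $\varepsilon=0$, each species present in a periodic solution satisfies $\langle\mu_i(s)\rangle=\langle D\rangle$. The Jensen argument of [4] then excludes any improvement for Monod or Haldane species, whatever their number. When $\varepsilon>0$, two species can take turns, one working at a low concentration and the other at a high one. Each must, however, regrow from a trace once per period. Put

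$$L:=\ln(1/\varepsilon).$$

We prove that such a relay costs $2L$ tank volumes of throughput per period, and that no control does substantially better than the best of the relay and the steady state. Suppose that a line of slope $k$ lies above all the growth curves, touches two of them on either side of $\bar s$, and exceeds the best growth rate at $\bar s$ by $\Delta$. Under Assumptions A0, A1 and A2b of Sec. 2, and for small $\varepsilon$, we obtain

$$
W_T=\bar D+\Big(\Delta-\frac{2L}{T}\Big)_++O\Big(\frac1T+\varepsilon\Big),\qquad
V_T=\bar s-\frac1k\Big(\Delta-\frac{2L}{T}\Big)_++O\Big(\frac1T+\varepsilon\Big).
$$

Moreover, there is a constant $T_0$, independent of $\varepsilon$, such that the steady state is *exactly* optimal for $T\le 2L/\Delta-T_0$ and is not optimal for $T\ge 2L/\Delta+T_0$. It remains a strict local optimum for every period, so local tests such as the $\pi$-criterion [7] cannot detect the transition.

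The closest work on optimal control is that of Guilmeau and Rapaport [9], who treat convex-concave kinetics for scalar dynamics. Their paper [10] studies periodic coexistence of two species with a sterile feed. The convexification of steady-state performance by very slow cycling is classical [1].

A logarithmic cost for each change of dominant type is also known. It appears in the work of Kussell and Leibler [13] on phenotypic switching. It underlies the exponentially small thresholds for dispersal-induced growth conjectured by Katriel [12] and studied by Benaïm, Lobry, Sari and Strickler [5,6]. In those works the environment is prescribed, and our lower bound (Lemma 5) is a circuit estimate of the kind used in [6]. Our main contribution is the converse, which holds for all controls and any number of species. To our knowledge, neither the critical period nor the optimal values were known, even for two Monod species.

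Sec. 2 gives the assumptions and two preliminary lemmas. Sec. 3 establishes the critical period. Sec. 4 describes the optimal values and solutions, bounds the possible gain, and states the result for mutations, which is proved in the Appendix. Sec. 5 gives an example.

## 2 Assumptions and preliminaries

Let $\mu^*:=\max_i\mu_i$.

**A0.** Each $\mu_i$ is $C^2$ on $[0,s_{in}]$, vanishes at $0$ and is positive elsewhere. Moreover $0<\bar s<s_+$ and $D_-<\mu^*(\bar s)<D_+$.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the fixed data, but never on $\varepsilon$, on $T$ or on the solution. The same holds for the bounds implicit in $O(\cdot)$ and in "$\varepsilon$ small".

We write $|y|$ for the sum of the entries of a vector $y$, and set

$$
A_\varepsilon(s):=\operatorname{diag}(\mu_i(s))+\varepsilon B(s),\qquad 
B_{ij}(s):=\frac{q_i\mu_i(s)}{s_{in}-s},\qquad \beta:=\max_{i,j}\max_I B_{ij}.
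$$

**Lemma 1** *Assume A0.*

*(i) For an admissible solution, $y:=x-\varepsilon q$ is non-negative and*

$$
|y|=s_{in}-s,\qquad \dot y=(A_\varepsilon(s)-D)y,\qquad 
D=\frac{|A_\varepsilon(s)y|}{|y|}+\frac{\dot s}{s_{in}-s}.\tag{2}
$$

*In particular $|\dot s|\le C$ and $\langle D\rangle\le\langle\mu^*(s)\rangle+n\beta\varepsilon$.*

*(ii) Let $s(\cdot)$ be Lipschitz and $T$-periodic with values in $(0,s_+]$. There is a unique $T$-periodic pair $(y,D)$ with $y\ge0$ that satisfies (2). It gives an admissible solution if $D$ takes values in $[D_-,D_+]$. Moreover $e^{T\langle D\rangle}$ is the spectral radius of the monodromy matrix $\Phi$ of $\dot w=A_\varepsilon(s(t))w$.*

**PROOF.** (i) The periodic function $z=s_{in}-s-|y|$ satisfies $\dot z=-Dz$, so it vanishes. Next, $\dot y_i=\mu_i(s)x_i-Dy_i\ge-Dy_i$, and periodicity gives $y_i\ge0$. Since $|y|=s_{in}-s$, we have $\mu_i(s)x_i=(A_\varepsilon(s)y)_i$, which yields (2). The last term in (2) has zero average.

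(ii) If $(y,D)$ satisfies (2), then $w=y\exp\int_0^tD$ solves the linear system and $\Phi w(0)=e^{T\langle D\rangle}w(0)$. The matrix $\Phi$ is positive, so $w(0)$ is its Perron vector. This proves uniqueness. Conversely, start $w$ from that vector, put $y=(s_{in}-s)w/|w|$ and define $D$ by (2). Differentiation shows that (2) holds and that $(s,y+\varepsilon q)$ solves (1). □

For $s\equiv\bar s$ we obtain the steady state. Its dilution rate is the Perron root of $A_\varepsilon(\bar s)$, so

$$\mu^*(\bar s)\le\bar D\le\mu^*(\bar s)+n\beta\varepsilon.\tag{3}$$

It is therefore admissible for small $\varepsilon$. The dynamics are affine in $D$ and admissible states are bounded, so both problems have optimal solutions [8].

For a continuous function $f$ on $I$, let

$$\hat f(\sigma):=\max\Big\{\int f\,d\pi\ ;\ \pi\text{ a probability on }I\text{ with mean at most }\sigma\Big\}.$$

This is the least concave non-decreasing majorant of $f$. The maximum is attained by a measure with at most two atoms. We put $h:=\max_i\hat\mu_i$. The next assumption ensures that no species can beat the steady state on its own.

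**A1.** There is a species $r$ such that the tangent $\ell_0$ to $\mu_r$ at $\bar s$ has positive slope, $\mu_r(s)\le\ell_0(s)-c(s-\bar s)^2$ on $I$, and $\hat\mu_i(\bar s)<\mu_r(\bar s)$ for all $i\neq r$.

Monod and Haldane functions have a negative second derivative up to their maximum. For such species, A1 therefore holds as soon as $\mu_r'(\bar s)>0$ and all the other curves stay below $\mu_r(\bar s)$ on $[0,\bar s]$. In other words, $r$ is the only species with the lowest break-even concentration.

Under A1, every probability $\pi$ on $I$ with mean $\sigma\le\bar s$ satisfies, for all $i$,

$$\int\mu_i\,d\pi\le\mu_r(\bar s)-c(\bar s-\sigma)-c\int(s-\bar s)^2d\pi.\tag{4}$$

For $i=r$, integrate the tangent inequality. For $i\ne r$, use the strict gap in A1 and the boundedness of $I$. In particular,

$$\mu^*(\sigma)\le h(\sigma)\le\mu_r(\bar s)-c(\bar s-\sigma)\quad\text{for }\sigma\le\bar s,\tag{5}$$

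with equalities at $\sigma=\bar s$.

We distinguish two situations.

**A2a.** $\mu_i<\ell_0$ on $I$ for all $i\ne r$.

**A2b.** There are two species $a\ne b$, levels $0<s_a<\bar s<s_b\le s_+$ and an affine function $\ell$ of slope $k>0$ such that, with $\varphi_i:=\ell-\mu_i$:

- for $i\in\{a,b\}$, $\varphi_i(s_i)=0$ and $\varphi_i(s)\ge c(s-s_i)^2$ on $I$;
- for $i\notin\{a,b\}$, $\varphi_i>0$ on $I$;
- for all $i$, $D_-<\mu_i<D_+$ on $[s_a,s_b]$.

Under A2b we define

$$\Delta:=\ell(\bar s)-h(\bar s),\qquad T^*:=\frac{2L}{\Delta}.$$

One has $\Delta>0$, because no probability with mean $\bar s$ is carried by the zeros of a single $\varphi_i$. If A1 also holds, then $\Delta=\ell(\bar s)-\mu_r(\bar s)$.

**Remark 1** Assume A1. Let $f$ be the maximum of some of the $\mu_i$, and suppose that $\hat f(\bar s)>\mu_r(\bar s)$. By (5), an optimal two-atom measure has atoms $s'<\bar s<s''$ with $f(s')<\mu_r(\bar s)<f(s'')$. By optimality its mean is $\bar s$. By (4), no single species attains $f$ at both atoms, and in particular $s'>0$. By concavity of $\hat f$, the line through the two corresponding points of the graph lies above $f$.

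This applies to $f=\mu^*$ whenever some curve rises above $\ell_0$ at a point of $I$: put a small mass at that point and the rest near $\bar s$. Hence A2b is the alternative to A2a, apart from degenerate or additional contacts and the requirement on $D_\pm$.

For two Monod functions $\mu_i(s)=m_is/(K_i+s)$ with $m_a<m_b$ and $m_a/K_a>m_b/K_b$, the common tangent is explicit:

$$
\sqrt k=\frac{\sqrt{m_b}-\sqrt{m_a}}{\sqrt{K_b}-\sqrt{K_a}},\qquad 
s_i=\sqrt{\frac{m_iK_i}{k}}-K_i,\qquad 
\ell(s)=\big(\sqrt{m_a}-\sqrt{kK_a}\big)^2+ks.\tag{6}
$$

The next lemma pairs the times at which a signal is above its mean with those at which it is below. It is the classical decomposition of a centred law into two-point laws, used in Skorokhod's embedding [11], written for times instead of values.

**Lemma 2** *Let $s(\cdot)$ be continuous and $T$-periodic, with mean $\sigma$. There are a probability $\mathbb P$ on $[0,T)^2$ with absolutely continuous marginals, and a function $\theta(t_1,t_2)\in[0,1]$, such that $\theta s(t_1)+(1-\theta)s(t_2)=\sigma$ almost surely and*

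$$\int\big[\theta f(t_1)+(1-\theta)f(t_2)\big]\,d\mathbb P=\langle f\rangle\tag{7}$$

*for every bounded measurable function $f$ on $[0,T)$.*

**PROOF.** If $s$ is constant, take $t_1=t_2$ uniform and $\theta=1/2$. Otherwise put $v=s-\sigma$ and $S=\int_{\{v>0\}}v=-\int_{\{v\le0\}}v>0$. On $\{v>0\}\times\{v\le0\}$, set

$$d\mathbb P=\frac{v(t_1)-v(t_2)}{TS}\,dt_1dt_2,\qquad\theta=\frac{-v(t_2)}{v(t_1)-v(t_2)}.$$

The first identity is immediate. Fubini's theorem gives (7), and the case $f=1$ shows that $\mathbb P$ is a probability. □

## 3 Conditions for improvements

We call an admissible solution a *competitor* if $\langle s\rangle\le\bar s$ and $\langle D\rangle\ge\bar D$. If the steady state is the only competitor, it is the unique optimal solution of both problems. We first exclude competitors close to it.

**Lemma 3** *Assume A0 and A1. There is $\eta>0$ such that, for $\varepsilon$ small and any $T>0$, the only competitor with $\int_0^T(s-\bar s)^2dt\le\eta$ is the steady state. Under A2a, the steady state is the only competitor.*

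**PROOF.** Let $J\subset I$ be a compact interval containing $\bar s$ on which $\mu_i<\ell_0$ for all $i\ne r$. We first show that a competitor with values in $J$ is the steady state.

The eigenvalue $\mu_r(\bar s)$ of $A_0(\bar s)$ is simple. So $A_\varepsilon(\bar s)$ has right and left eigenvectors $u,v=e_r+O(\varepsilon)$ for the eigenvalue $\bar D$, with $v\cdot u=1$. Let $U=\mathrm{Id}+O(\varepsilon)$ be the matrix whose $r$-th column is $u$ and whose other columns are $e_j-v_ju$. Put $\tilde A(s):=U^{-1}A_\varepsilon(s)U$. Then $\tilde A-\operatorname{diag}(\mu_i)$ is $O(\varepsilon)$ in $C^2(I)$. At $s=\bar s$, the $r$-th row and column of $\tilde A$ vanish, except for the diagonal entry $\bar D$.

Let $g$ be the tangent to $\tilde A_{rr}$ at $\bar s$. It is increasing, $g(\bar s)=\bar D$, and $g=\ell_0+O(\varepsilon)$ on $I$. For $s\in J$ and $\zeta=(\zeta_r,\zeta')\in\mathbb R^n$, we get in the Euclidean norm

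$$
\begin{aligned}
\zeta\cdot\tilde A(s)\zeta-g(s)\|\zeta\|^2
&\le-c(s-\bar s)^2\zeta_r^2+C\varepsilon|s-\bar s|\,|\zeta_r|\,\|\zeta'\|-c\|\zeta'\|^2\\
&\le-c'(s-\bar s)^2\|\zeta\|^2,
\end{aligned}
$$

for some $c'>0$ and $\varepsilon$ small. Apply this to $\zeta=U^{-1}y$, which solves $\dot\zeta=(\tilde A(s)-D)\zeta$. Since $\ln\|\zeta\|$ is periodic,

$$\langle D\rangle\le g(\langle s\rangle)-c'\langle(s-\bar s)^2\rangle\le\bar D-c'\langle(s-\bar s)^2\rangle.$$

Thus $s\equiv\bar s$, and the solution is the steady state by Lemma 1(ii).

Under A2a we take $J=I$. In general we take $J=[\bar s-\rho,\bar s+\rho]$ with $\rho>0$ small and fixed. By Lemma 1(i), a competitor satisfies $\mu^*(s(t))\ge\mu_r(\bar s)-C\varepsilon$ at some time. At that time $s(t)\ge\bar s-C\varepsilon$, by (5). As $\langle s\rangle\le\bar s$, the function $s$ comes within $\rho/2$ of $\bar s$. If it also leaves $J$, the bound $|\dot s|\le C$ gives $\int_0^T(s-\bar s)^2dt\ge\rho^3/(8C)$. It suffices to take $\eta$ smaller than this number. □

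We now prove the central estimate. A community can substantially outperform its best member only by paying $2L$ per period. Assumption A1 is not needed here.

**Proposition 4** *Assume A0 and A2b. For $\varepsilon$ small and any $T>0$, every admissible solution with mean $\sigma=\langle s\rangle$ satisfies*

$$\langle D\rangle\le\max\Big\{h(\sigma),\ \ell(\sigma)-\frac{2L}T\Big\}+\frac CT+n\beta\varepsilon.\tag{8}$$

**PROOF.** Define

$$
\Gamma:=T\big(\ell(\sigma)+n\beta\varepsilon-\langle D\rangle\big),\qquad 
\delta:=\ell(\sigma)-h(\sigma),
$$

$$
R_i(u,t):=\int_u^t\varphi_i(s(t'))\,dt',\qquad F:=\min_iR_i(0,T).
$$

By the definition of $h$, we have $F\ge T\delta\ge0$.

*Step 1: a renewal inequality.* Put

$$w(t):=y(t)\exp\int_0^t\big(D-\ell(s)-n\beta\varepsilon\big),\qquad N:=|w|,\qquad E:=-\ln N.$$

Then $w(t+T)=e^{-\Gamma}w(t)$, and (2) gives

$$\dot w_i\le-\varphi_iw_i+\varepsilon\beta\sum_{j\ne i}w_j,\qquad -\dot N\ge\sum_j\varphi_jw_j\ge0.$$

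Thus $0\le\dot E\le C$ and $E(t+T)=E(t)+\Gamma$, so that $\Gamma\ge0$.

No two of the $\varphi_i$ have a common zero. Hence $\varphi_i+\varphi_j\ge c_0>0$ on $I$ for $i\neq j$, and

$$c_0\sum_{j\ne i}w_j\le\sum_{j\ne i}(\varphi_i+\varphi_j)w_j\le\varphi_iN-\dot N.$$

With $\kappa:=\beta/c_0$, the functions $z_i:=w_i-\kappa\varepsilon N$ therefore satisfy

$$\dot z_i\le-\varphi_iz_i+2\kappa\varepsilon N\dot E.$$

Fix $t$ and choose $i$ with $w_i(t)\ge N(t)/n$. For $\kappa\varepsilon\le1/(2n)$ we have $z_i(t)\ge N(t)/(2n)$. Integrate the last inequality over $[t-T,t]$ and use $z_i(t-T)=e^\Gamma z_i(t)$. With the notation

$$\xi(u,t):=E(t)-E(u)-\Gamma/2,$$

we find that for every $t$ there is a species $i$ such that

$$1-e^{\Gamma-F}\le4n\kappa\,\varepsilon e^{\Gamma/2}\int_{t-T}^te^{\xi(u,t)-R_i(u,t)}\,\dot E(u)\,du.\tag{9}$$

*Step 2: a lower bound on $R_i$.* Take $\mathbb P$ and $\theta$ from Lemma 2. Extend the average of the two marginals of $\mathbb P$ periodically, and let $\omega$ be a distribution function for it. Then $\omega$ is continuous and non-decreasing, and $\omega(t+T)=\omega(t)+1$.

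By the definition of $h$, almost surely

$$\theta\varphi_i(s(t_1))+(1-\theta)\varphi_i(s(t_2))\ge\delta.$$

For $t-T\le u\le t$, view $[u,t]$ as an arc of $\mathbb R/T\mathbb Z$. The probability that it contains both $t_1$ and $t_2$ is at least $2(\omega(t)-\omega(u))-1$. Apply (7) to $\varphi_i(s)$ times the indicator of this arc. This gives, for all $i$,

$$R_i(u,t)\ge T\delta\,\big(2(\omega(t)-\omega(u))-1\big)_+.$$

The function $\Psi:=E-\Gamma\omega$ is continuous and periodic. We add a constant to it so that $\min\Psi=0$. If $\Gamma\le T\delta+1$, the last bound implies

$$R_i(u,t)\ge2\xi(u,t)-2\Psi(t)+2\Psi(u)-1.\tag{10}$$

Since $R_i\ge0$ and $\Psi\ge0$, it follows that

$$\xi(u,t)-R_i(u,t)\le1+2\Psi(t)-|\xi(u,t)|.\tag{11}$$

*Step 3: conclusion.* Choose $t$ with $\Psi(t)=0$, and take $\xi$ as the variable of integration in (9). By (11), the integral is at most $2e$. With $C_0:=8en\kappa$, we have proved that

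$$\Gamma\le T\delta+1\quad\Longrightarrow\quad1\le e^{\Gamma-F}+C_0\,\varepsilon e^{\Gamma/2}.\tag{12}$$

If $\Gamma\le T\delta-1$, then $e^{\Gamma-F}\le e^{-1}$, and (12) gives $\Gamma\ge2L-C$. In all cases, therefore, $\Gamma\ge\min\{T\delta-1,\,2L-C\}$. This proves (8). □

The second term of (8) is attained by simple solutions. Fix $\tau>0$. A *relay* is a periodic signal $s(\cdot)$ that:

1. stays at $s_a$ for a time $T_a\ge0$;
2. rises linearly to $s_b$ in time $\tau$;
3. stays at $s_b$ for a time $T_b\ge0$;
4. returns linearly to $s_a$ in time $\tau$.

For a given period $T=T_a+T_b+2\tau$, its mean $\sigma$ can be any point of $[s_a,s_b]$ at distance at least $\tau(s_b-s_a)/T$ from both ends.

**Lemma 5** *Assume A0 and A2b. There is $\tau>0$ such that, for $\varepsilon$ small, every relay is the concentration of an admissible solution. For fixed $T$, its throughput $\langle D\rangle$ is continuous in $\sigma$, and*

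$$\langle D\rangle\ge\ell(\sigma)-\frac{2L+C}T.\tag{13}$$

**PROOF.** In the formula (2) for $D$, the first term lies between $\min_i\mu_i(s)$ and $\mu^*(s)+n\beta\varepsilon$. The second is $O(1/\tau)$. By A2b, $D$ takes values in $[D_-,D_+]$ for $\tau$ large and $\varepsilon$ small. Continuity follows from that of the spectral radius.

Start the linear system of Lemma 1(ii) from $e_a$, at the beginning of the lower plateau. All components of $w$ are non-decreasing. On the plateau at $s_i$, the component $w_i$ grows at rate at least $\mu_i(s_i)=\ell(s_i)$. On the ramps, $\dot w_b\ge c\varepsilon w_a$ and $\dot w_a\ge c\varepsilon w_b$. Hence

$$e^{T\langle D\rangle}\ge\Phi_{aa}\ge(c\tau\varepsilon)^2e^{T_a\ell(s_a)+T_b\ell(s_b)}.$$

Since $T\ell(\sigma)=(T_a+\tau)\ell(s_a)+(T_b+\tau)\ell(s_b)$, this proves (13). □

**Theorem 6** *Assume A0 and A1. There are $T_0>0$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

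*(i) Under A2a, the steady state is the unique optimal solution of Problems 1 and 2 for every $T>0$.*

*(ii) Under A2b, it is the unique optimal solution of both problems for $T\le T^*-T_0$.*

*(iii) Under A2b, one has $V_T<\bar s$ and $W_T>\bar D$ for every $T\ge T^*+T_0$.*

**PROOF.** Part (i) is contained in Lemma 3.

(ii) Consider a competitor, with the notation of the proof of Proposition 4. Note that $\varepsilon T\le\varepsilon T^*$, which tends to $0$ with $\varepsilon$. By (3) and (5),

$$\Gamma\le T\big(\ell(\sigma)-\mu_r(\bar s)\big)+1\le\min\{T\delta,T\Delta\}+1.$$

So (12) applies, and $\varepsilon e^{\Gamma/2}\le e^{(1-T_0\Delta)/2}$. On the other hand, (4) applied to the distribution of $s(t)$ over a period gives

$$F-\Gamma=T\Big(\langle D\rangle-n\beta\varepsilon-\max_i\langle\mu_i(s)\rangle\Big)\ge c\int_0^T(s-\bar s)^2dt-n\beta\varepsilon T.$$

For $T_0$ large, we deduce from (12) that

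$$c\int_0^T(s-\bar s)^2dt\le-\ln\big(1-C_0e^{(1-T_0\Delta)/2}\big)+n\beta\varepsilon T^*.$$

The right-hand side is less than $c\eta$ for $T_0$ large and $\varepsilon$ small. Lemma 3 shows that the competitor is the steady state.

(iii) Since $T^*\to\infty$ as $\varepsilon\to0$, there is a relay of period $T$ with mean $\bar s$. By (3) and (13), it satisfies

$$\langle D\rangle-\bar D\ge\Delta-\frac{2L+C}T-n\beta\varepsilon\ge\frac{T_0\Delta-C}{T^*+T_0}-n\beta\varepsilon.$$

This is positive for $T_0$ large and $\varepsilon$ small, so $W_T>\bar D$.

Now decrease $T_b$ to $0$, keeping $T$ fixed. At $T_b=0$, Lemma 1(i) and (5) give

$$\langle D\rangle\le\mu^*(s_a)+C/T+C\varepsilon<\bar D.$$

By continuity, some relay with $\sigma<\bar s$ has $\langle D\rangle=\bar D$. Hence $V_T<\bar s$. □

For the last relay, (13) shows that

$$\ell(V_T)\le\bar D+\frac{2L+C}T\qquad\text{for }T\ge T^*+T_0.\tag{14}$$

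## 4 Optimal improvements

We next determine the optimal values. We also show that optimal solutions must resemble a relay, whatever the number of species.

**Theorem 7** *Assume A0, A1 and A2b, and let $G_T:=(\Delta-2L/T)_+$. The constants $T_0$ and $\varepsilon_0$ can be chosen so that the following also holds for $0<\varepsilon<\varepsilon_0$.*

*(i) For every $T>0$,*

$$\big|W_T-\bar D-G_T\big|+\Big|V_T-\bar s+\frac{G_T}k\Big|\le C\Big(\frac1T+\varepsilon\Big).$$

*(ii) Let $T^*+T_0\le T\le1/\varepsilon$. For every optimal solution of Problem 1 or 2, the circle $\mathbb R/T\mathbb Z$ splits into two arcs $J_a$ and $J_b$, each of length at least $cT$, such that*

$$\int_{J_a}(s-s_a)^2dt+\int_{J_b}(s-s_b)^2dt\le C.\tag{15}$$

**PROOF.** (i) We use the identity $\ell(\sigma)=\mu_r(\bar s)+\Delta-k(\bar s-\sigma)$.

The upper bound on $W_T$ is (8) with $\sigma=\bar s$. For the lower bound on $V_T$, apply (8) with $\langle D\rangle=\bar D$ and $\sigma=V_T\le\bar s$. If the maximum in (8) is $h(\sigma)$, then (5) gives $\bar s-\sigma\le C(1/T+\varepsilon)$. Otherwise $k(\bar s-\sigma)\le\Delta-2L/T+C(1/T+\varepsilon)$.

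For $T\ge T^*+T_0$, the opposite bounds follow from (13) and (14). For smaller $T$ we have $G_T\le T_0\Delta/T$, and the steady state provides them.

(ii) We keep the notation of the proof of Proposition 4. By (13) for Problem 2, by (14) for Problem 1, and because $\varepsilon T\le1$, an optimal solution satisfies $\Gamma\le2L+C$. The constant does not depend on $T_0$.

We claim that $\Gamma\le T\delta-1$ if $T_0$ is large. For Problem 2, this follows from $T\delta=T\Delta\ge2L+T_0\Delta$. For Problem 1, (14) gives $kT(\bar s-\sigma)\ge T_0\Delta-C$, while (3) and (5) give

$$T\delta-\Gamma=T\big(\bar D-n\beta\varepsilon-h(\sigma)\big)\ge cT(\bar s-\sigma)-n\beta.$$

This proves the claim. By (12) we now have $|\Gamma-2L|\le C$. By (9), there is $c_1>0$ such that, for every $t$, some species $i$ satisfies

$$\int_{t-T}^te^{\xi(u,t)-R_i(u,t)}\dot E(u)\,du\ge c_1.$$

Suppose that $\Psi(t)\le H$, and choose $X>0$ with $2e^{1+2H-X}\le c_1/2$. By (11), the set $\{|\xi|>X\}$ contributes at most $c_1/2$ to this integral. The set $\{|\xi|\le X\}$ has measure at most $2X$ for $\dot E\,du$. So it contains a time $u$ with $e^{\xi-R_i}\ge c_1/(4X)$. Using (10), we conclude that

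$$|\xi(u,t)|,\qquad R_i(u,t),\qquad\Psi(u)$$

are all bounded by a constant that depends only on $H$ and the fixed data.

Apply this three times in succession, starting from a zero $u_0$ of $\Psi$. We obtain times $u_3\le u_2\le u_1\le u_0$ and species $i_1,i_2,i_3$ with

$$E(u_{j-1})-E(u_j)\ge\Gamma/2-C,\qquad R_{i_j}(u_j,u_{j-1})\le C.$$

For small $\varepsilon$ we get $E(u_0)-E(u_3)>\Gamma$. The three intervals therefore cover $[u_0-T,u_0]$. Since $\dot E\le C$, each has length at least $cL$. This forces $i_j\in\{a,b\}$, because the other $\varphi_i$ are bounded below by a positive constant.

The circle is thus divided into at most three arcs, each labelled $a$ or $b$. Any two of them are adjacent, so we can merge those with the same label. The quadratic bounds in A2b then give (15).

Finally, the Cauchy–Schwarz inequality gives

$$T\sigma=\operatorname{meas}(J_a)\,s_a+\operatorname{meas}(J_b)\,s_b+O(\sqrt T).$$

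The mean $\sigma$ stays away from $s_b$ because $\sigma\le\bar s$. It stays away from $s_a$ because $\ell(\sigma)\ge\langle D\rangle-C\varepsilon\ge\mu_r(\bar s)-C\varepsilon$, whereas $\ell(s_a)<\mu_r(\bar s)$ by (5). So both arcs have length at least $cT$. □

Part (i) gives the duality between the two problems, found in [4] for one species, an explicit form here: $W_T-\bar D=k(\bar s-V_T)+O(1/T+\varepsilon)$.

**Remark 2** Under A0 and A2b alone, Proposition 4 and Lemma 5 give $W_T=\ell(\bar s)-2L/T+O(1/T+\varepsilon)$ for $T\ge T^*$ and $\varepsilon$ small. No concavity is required, so Hill kinetics are allowed.

**Remark 3** A relay $s_{\rm ref}(\cdot)$ is produced by the feedback

$$D=\frac{\sum_i\mu_i(s)x_i+\dot s_{\rm ref}(t)}{s_{in}-s},$$

which is of auxostat type (cf. [3]). It uses $s$ and the total consumption rate, but not the composition of the biomass. Start from $s(0)=s_{\rm ref}(0)$ and any $y(0)\ge0$ with $|y(0)|=s_{in}-s(0)$. The control then respects its bounds, by the proof of Lemma 5. The solution converges to the periodic one, by the Perron–Frobenius theorem.

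Although $\varepsilon$ is small, the gain can be large.

**Proposition 8** *Assume A0, with all the $\mu_i$ concave and non-decreasing. Then $W_T\le(2-\bar s/s_+)\bar D+C\varepsilon$ for all $T$. Conversely, for every $\chi>0$ there are two Monod species and bounds $D_\pm$ such that, for $\varepsilon$ small and $T/L$ large,*

$$W_T\ge(2-\bar s/s_+-\chi)\bar D\qquad\text{and}\qquad V_T\le\chi\bar s.$$

**PROOF.** Let $p(s):=1+(1/\bar s-1/s_+)s$. By concavity and monotonicity,

$$\mu_i(s)\le\mu^*(\bar s)\max\{1,s/\bar s\}\le\mu^*(\bar s)\,p(s)\quad\text{on }I.$$

Lemma 1(i) and (3) give the upper bound.

For the converse, take Monod functions with $K_1=\alpha$, $\mu_1(\bar s)=1$, $K_2=1/\alpha$ and $\mu_2(\bar s)=1-\alpha$. Let $D_-=0$ and $D_+>s_+/\bar s$. As $\alpha\to0$, we have $\mu_1\to1$ on $(0,s_+]$, $\ell_0\to1$ and $\mu_2(s)\to s/\bar s$. So A1 holds with $r=1$. For small $\alpha$, A2b holds by Remark 1, since $\mu_1'',\mu_2''<0$.

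The affine function $\ell$ lies above both curves, so $\liminf_{\alpha\to0}\ell(s)\ge p(s)$ on $(0,s_+]$. For small $\alpha$ it follows that $\ell(\bar s)>p(\bar s)-\chi/2$ and $\bar s-\Delta/k=\ell^{-1}(1)<\chi\bar s/2$. Theorem 7(i) concludes the proof. □

Mutation can play the role of immigration. Replace the term $\varepsilon q_iD$ in (1) by $\varepsilon(Mx)_i$, where $M$ is symmetric and irreducible, with non-negative off-diagonal entries and zero column sums. This includes the model of [2], in which $M$ is tridiagonal. Let $d_{ij}$ be the distance from $i$ to $j$ in the graph of $M$, and put

$$\Delta_{ij}:=\widehat{\max(\mu_i,\mu_j)}(\bar s)-\mu_r(\bar s).$$

**Theorem 9** *Consider the mutation model. Assume A0, A1, $D_-=0$ and $D_+>\max_I\mu^*$. For $\varepsilon$ small and $T\ge2$,*

$$W_T=\bar D+\max_{i,j}\Big(\Delta_{ij}-\frac{2d_{ij}L}T\Big)+O\Big(\frac{\ln T}T+\varepsilon\Big).$$

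*Suppose that some $\Delta_{ij}$ is positive, and put $T^*_M:=\min\{2d_{ij}L/\Delta_{ij}\ ;\ \Delta_{ij}>0\}$. There is $T_0>0$ such that, for $\varepsilon$ small, the steady state is the unique optimal solution of both problems when $T\le T_M^*-T_0\ln L$. It is optimal for neither when $T\ge T_M^*+T_0$.*

This result is less precise than Theorems 6 and 7, but it does not require A2b. The best pair of species may now depend on the period.

## 5 Numerical illustrations

With time in hours and concentrations in mg/l, take

$$\mu_a(s)=\frac s{1+s},\qquad\mu_b(s)=\frac{4s}{121+s},$$

and $s_{in}=200$, $s_+=120$, $\bar s=36$, $[D_-,D_+]=[0,3]$. Then A1 holds with $r=a$ and $\mu_a(\bar s)=36/37$. Formula (6) gives $\ell(s)=0.81+0.01s$, $s_a=9$ and $s_b=99$. So A2b holds, with $\Delta\approx0.197$.

The table gives $T^*$ and the leading terms of Theorem 7 for a period of 30 days ($T=720$). We have not evaluated $\varepsilon_0$, $T_0$ or the remainders.

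| $\varepsilon$ | $T^*$ (h) | Throughput gain $G_T/\mu_a(\bar s)$ | Mean concentration $\bar s-G_T/k$ |
|---|---|---|---|
| $10^{-3}$ | 70 | 18% | 18.2 |
| $10^{-6}$ | 140 | 16% | 20.1 |
| $10^{-9}$ | 210 | 14% | 22.1 |
| $0$ | none | 0 | 36 |

The relay also lowers the mass of pollutant discharged, which is proportional to $\langle Ds\rangle$. Multiplying the formula (2) for $D$ by $s$ and averaging gives

$$\langle Ds\rangle\le\langle s\mu^*(s)\rangle+C\varepsilon.$$

Take a relay with $\langle D\rangle=\bar D$, and let $\varepsilon\to0$ and $T/L\to\infty$. The fraction of time spent at $s_b$ tends to $3/37$, and the bound tends to $810/37$. This is $5/8$ of the steady-state value $1296/37$. The mean consumption rate $s_{in}\langle D\rangle-\langle Ds\rangle$, the usual measure of biogas production, increases accordingly.

A single Monod or Contois species with a sterile feed gives no such reduction. If $\nu$ is its reduced growth function as in [4], then $\langle D\rangle=\langle\nu(s)\rangle$ and $\langle Ds\rangle=\langle s\nu(s)\rangle$. In both cases $s\nu(s)$ is a convex function of $\nu(s)$, so Jensen's inequality applies.

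## 6 Conclusion

The optimality of steady operation for Monod and Haldane kinetics can be lost under an arbitrarily weak seeding by other species. Under A0, A1 and A2b, the loss occurs at the period $2\ln(1/\varepsilon)/\Delta$, up to a bounded error. This period grows so slowly as $\varepsilon\to0$ that a sterile model can be misleading on the time scales over which water quality is averaged. Beyond it, two species and two concentration levels suffice to reach the optimum within $O(1/T+\varepsilon)$.

We have not determined the optimal solutions inside the bounded window around $T^*$. Other open cases are unequal removal rates, and bounds on the dilution rate that are too narrow to hold the two levels.

## Appendix: proof of Theorem 9

Lemmas 1 and 3 hold with the same proofs for $y=x$, $B=M$ and $\beta=\max_{i,j}|M_{ij}|$. The matrix $\Phi$ is positive by irreducibility, and (3) becomes $|\bar D-\mu_r(\bar s)|\le C\varepsilon$.

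*Lower bounds.* Suppose that $\Delta_{ij}>0$. Remark 1 provides levels $0<s'<\bar s<s''$, one for each of the two species. Relays between these levels are admissible for a large fixed $\tau$. Over a ramp, the transition matrix is entrywise at least $e^{\tau\varepsilon M}$, whose $(i,j)$ and $(j,i)$ entries are at least $c\varepsilon^{d_{ij}}$. On the plateaus, growth rates are lowered by at most $\beta\varepsilon$. As in Lemma 5, the relay with mean $\bar s$ satisfies

$$\langle D\rangle\ge\mu_r(\bar s)+\Delta_{ij}-\frac{2d_{ij}L+C}T-C\varepsilon.$$

For small $\varepsilon$, this relay exists whenever $\Delta_{ij}>2d_{ij}L/T$. Together with the steady state, which corresponds to $i=j=r$, this gives the lower bound on $W_T$. The proof of Theorem 6(iii) then gives the improvements for $T\ge T^*_M+T_0$.

*A bound on all solutions.* Take an admissible solution with $\langle s\rangle\le\bar s$, and take $\mathbb P$ and $\theta$ from Lemma 2. For $\Lambda\ge0$, define

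$$Q(t_1,t_2):=\max_{i,j}\Big\{\theta\mu_i(s(t_1))+(1-\theta)\mu_j(s(t_2))-\frac{2d_{ij}\Lambda}T\Big\}\ge0.$$

We claim that

$$\langle D\rangle\le\int Q\,d\mathbb P+n\beta\varepsilon e^\Lambda.\tag{16}$$

Drop the non-positive diagonal of $M$, and iterate the variation of constants formula over $m$ periods. This bounds $e^{mT\langle D\rangle}$ by a sum over paths $i(\cdot)$ in the graph, integrated over their jump times. A path with $\nu$ jumps has weight

$$(\beta\varepsilon)^\nu\exp\int_0^{mT}\mu_{i(t)}(s(t))\,dt.$$

Apply (7) to $f(t)=\sum_{l=0}^{m-1}\mu_{i(t+lT)}(s(t))$. The quantity $\theta f(t_1)+(1-\theta)f(t_2)$ is a sum of $2m$ terms, attached to the alternating times $t_1+lT$ and $t_2+lT$. Two consecutive terms add up to at most $Q+2d\Lambda/T$, where $d$ is the distance between the species occupied at the two times. These distances add up to at most $\nu$. Every term except the first and the last belongs to two consecutive pairs. Therefore

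$$\int_0^{mT}\mu_{i(t)}(s(t))\,dt\le mT\int Q\,d\mathbb P+\nu\Lambda+CT.$$

There are at most $n^{\nu+1}$ sequences of species with $\nu$ jumps, and the jump times fill a simplex of volume $(mT)^\nu/\nu!$. Summing over $\nu$ and letting $m\to\infty$ proves (16).

*Upper bound on $W_T$.* By the definition of $\Delta_{ij}$,

$$Q\le\mu_r(\bar s)+\max_{i,j}\big(\Delta_{ij}-2d_{ij}\Lambda/T\big).$$

Take $\Lambda=(L-\ln T)_+$ in (16). Then $L-\Lambda\le\ln T$ and $\varepsilon e^\Lambda=\max\{\varepsilon,1/T\}$, which gives the bound.

*Optimality of the steady state.* Let $T\le T_M^*-T_0\ln L$, so that $T\le CL$. Take $\Lambda=L-3\ln L$. For $T_0$ large and $\varepsilon$ small, every pair $i\ne j$ satisfies $T\Delta_{ij}-2d_{ij}\Lambda\le-1$. The corresponding terms in $Q$ are thus at most $\mu_r(\bar s)-c/L$. The terms with $i=j$ are bounded by (4). Since $I$ is bounded, we obtain

$$Q\le\mu_r(\bar s)-\frac cL\Big[\theta(s(t_1)-\bar s)^2+(1-\theta)(s(t_2)-\bar s)^2\Big].$$

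For a competitor, (7) and (16) then give $\langle(s-\bar s)^2\rangle\le CL(L^{-3}+\varepsilon)$. Hence $\int_0^T(s-\bar s)^2dt\le C/L$. For small $\varepsilon$, Lemma 3 shows that the competitor is the steady state. □
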